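# Sharp bounds on the mean length of trajectories in probabilistic FCA-based knowledge extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The VKF method generates a formal concept by running a coupling Markov chain until its two components meet. We determine the worst-case mean length of this trajectory. For every context with $k$ objects and $n$ attributes, enriched by the negations of the attributes, the mean length is $O(\min\{k^2/n,\ kn/\ln^2(2n)\})$ when $k\ge 2n$. This order is attained whenever $k\ge 25n$. For $n\ll k\ll n^2/\ln^2 n$ the worst case is asymptotically $k^2/(4n)$. These results sharpen Vinogradov's bound of order $k\ln(2n)$ when $2n\le k\le 4n\ln(2n)$, and show that his bound is false once $n$ and $k/(n\ln n)$ are large. A single attribute accompanied by its negation already guarantees a polynomial bound. For unrestricted contexts with $\min(k,n)$ large, the worst case is $(k+n)2^{\Theta(\min(k,n))}$. Hence the open problem of a polynomial bound for all contexts has a negative answer.

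**Keywords**

formal concept, coupling Markov chain, dichotomic scaling, mean length of trajectory, lower bound

## 1. Introduction

Finn's JSM method looks for causes of a target property among similarities of training examples. Kuznetsov [1] expressed this search in terms of Formal Concept Analysis (FCA) [2]. Since a context can have exponentially many concepts, Vinogradov [3] suggested sampling them. His VKF method starts one random walk at each end of the concept lattice, drives both by the same random choices, and outputs the concept where they meet. This is a monotone coupling of the kind used by Propp and Wilson [4]. A different sampler of concepts, of Metropolis–Hastings type, is described in [5].

Polynomially many sampled concepts suffice for the prediction guarantee of the method [6]. Its complexity therefore depends on the mean number $\mathbb ET$ of steps needed for one concept. Boolean algebras and linear orders were treated in [7].

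The closest earlier work is [8] (a polynomial bound is also announced in [9]). It leaves arbitrary contexts as an open problem and considers *dichotomized* contexts, which have $k$ objects, $n$ attributes and their $n$ negations. With $N=k+2n$ and $k\ge 2n$, Theorem 2 of [8] asserts that

$$
\mathbb ET\le \frac{N\,(k^2+k(2n+1)+4n^2+2n)}{2n(k^2+k+2n)}+\frac{(k+1)N^2}{k^2+k+2n}\Big(\ln(2n)+\frac1{1-e^{-1}}\Big). \tag{1}
$$

The right-hand side lies strictly between $N(\ln(2n)+3/2)$ and $N(2\ln(2n)+5)$.

We replace (1) by a bound that is optimal in order for $k\ge25n$. Theorem 1 gives, for every dichotomized context,

$$
\mathbb ET\le N\Big(1+\min\Big\{\frac{k+2}{4n},\ \frac{8n}{\ln^2(2n)}\Big\}\Big). \tag{2}
$$

This is smaller than (1) for $2n\le k\le4n\ln(2n)$, by a factor of order $\ln n$ when $k=O(n)$. For large $n$ and much larger $k$ it exceeds (1), but there (1) is false: Theorem 2 constructs contexts that match (2). For instance, at $k=n^2$ the worst case has order $n^3/\ln^2n$, whereas (1) gives $O(n^2\ln n)$. The qualitative conclusion of [8], that dichotomization makes the mean length polynomial, remains true. By Lemma 2 it holds even if only one attribute is dichotomized.

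Theorem 3 settles the open problem of [8]: without negations the mean length can be exponential.

Several ideas in the proofs come from other areas. Lemma 2 adapts Li's martingale method for waiting times of patterns [10]. The construction in Theorem 2 is inspired by eroding cellular automata [11]. Random regular bipartite graphs, used in Theorem 3, are a known source of slow mixing for the hard-core model [12, 13]. Both lower bounds use exponential drift estimates in the manner of Hajek [14].

## 2. Background

### 2.1. Contexts and concepts

Let $(G,M,I)$ be a **context**, with finite nonempty sets $G$ of objects and $M$ of attributes. An object $g$ *has* the attribute $m$ if $gIm$, and *lacks* it otherwise. For $A\subseteq G$, let $A'$ be the set of attributes shared by all objects of $A$. For $B\subseteq M$, let $B'$ be the set of objects having all of $B$.

A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$. Its **extent** is $A$ and its **intent** is $B$. Intents are exactly the sets with $B''=B$. Ordered by inclusion of extents, the concepts form a lattice with least element $(M',M)$ and greatest element $(G,G')$.

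Two attributes are **complementary** if every object has exactly one of them. A context is **dichotomized** if its attributes are split into $n$ complementary pairs $\{m,\neg m\}$. We then call its $2n$ attributes **literals**. A set of literals is **consistent** if it contains none of these pairs.

For any context we write

$$
k=|G|,\qquad N=|G|+|M|,\qquad s_m=k-|\{m\}'|,\qquad H(Y)=\sum_{m\in Y}\frac1{1+s_m},\qquad H=H(M).
$$

Thus $s_m$ counts the objects lacking $m$.

### 2.2. The coupling Markov chain

The Close-by-One operations are

$$
CbO((A,B),g)=\big((A\cup\{g\})'',\,B\cap\{g\}'\big),\qquad
CbO((A,B),m)=\big(A\cap\{m\}',\,(B\cup\{m\})''\big).
$$

The first is a join and the second is a meet with a fixed concept, so both preserve order.

**Algorithm 1** ([3, 8]).

1. Start with the lower concept $(A_0,B_0)=(M',M)$ and the upper concept $(C_0,D_0)=(G,G')$.
2. At step $t=1,2,\dots$ select $x_t\in G\sqcup M$ uniformly and independently. Apply $CbO(\cdot,x_t)$ to both concepts to obtain $(A_t,B_t)\le(C_t,D_t)$.
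3. Output the common concept at the first time $T$ when the two coincide.

In the analysis we let the selections continue after time $T$. Transposing the context does not change the law of $T$.

An attribute is **live** if it has been selected and no object lacking it has been selected since its latest selection. The set $L_t$ of live attributes satisfies $L_0=\emptyset$ and

$$
L_t=L_{t-1}\cup\{x_t\}\ \text{ if }x_t\in M,\qquad L_t=L_{t-1}\cap\{x_t\}'\ \text{ if }x_t\in G.
$$

By induction, $L_t\subseteq D_t\subseteq B_t$.

### 2.3. Facts from probability

Besides Wald's identity, we use the following standard results.

* **Harris's inequality** [15]. For increasing events determined by finitely many independent Bernoulli variables, the probability of the intersection is at least the product of the probabilities.
* **The Azuma–Hoeffding inequality** [16]. A martingale with $q$ increments, each bounded by $b$ in absolute value, ends at distance at least $\lambda$ from its initial value with probability at most $2\exp(-\lambda^2/(2qb^2))$.
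* **The elementary renewal theorem.** If the gaps between renewals are independent copies of a positive variable $\sigma$, then the expected number of renewals up to time $t$, divided by $t$, tends to $1/\mathbb E\sigma$.
* **Latin rectangles** [17]. Fix $d$. The probability that no two of $d$ independent uniform permutations of $\nu$ points agree at any point tends to $e^{-d(d-1)/2}$ as $\nu\to\infty$.

## 3. Technical Tools

The first three lemmas apply to arbitrary contexts.

**Lemma 1.** *For $Y\subseteq M$, $j\ge1$ and $t\ge0$ we have $\mathbb P[\,|L_t\cap Y|\ge j\,]\le H(Y)^j$. In particular, $\mathbb E|L_t|\le H$.*

*Proof.* Read the selections backwards as $x_t,\dots,x_1$, and extend this sequence by further independent selections. In the resulting sequence, a live attribute occurs before every object lacking it.

Suppose that distinct attributes $m_1,\dots,m_j$ are live and first occur in this order. Then for every $i$, the first member of the set $\{m_i\}\cup(G\setminus\{m_i\}')$ to appear after the first occurrence of $m_{i-1}$ is $m_i$. (For $i=1$ we look from the beginning.) By the strong Markov property, this has probability at most $\prod_i(1+s_{m_i})^{-1}$. Summing over ordered tuples from $Y$ proves the first claim. The second follows by taking $j=1$ and summing over singletons $Y$. □

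**Lemma 2.** *If $Y\subseteq M$ is a union of $h\ge1$ disjoint complementary pairs, then*

$$
\mathbb ET\le N\Big(1+\frac1{H(Y)}\Big)\le N\Big(1+\frac{k+2}{4h}\Big).
$$

*Proof.* Let $\rho$ be the first time when $L_t$ contains one of these pairs. Then $C_\rho=\emptyset$, so $T\le\rho$.

Put $\Phi_t=H(L_t\cap Y)$. An attribute $m\notin L_t$ becomes live with probability $1/N$. An attribute $m\in L_t$ ceases to be live with probability $s_m/N$. Hence

$$
\mathbb E[\Phi_{t+1}-\Phi_t\mid x_1,\dots,x_t]
=\frac1N\Big(\sum_{m\in Y\setminus L_t}\frac1{1+s_m}-\sum_{m\in Y\cap L_t}\frac{s_m}{1+s_m}\Big)
=\frac{H(Y)-|L_t\cap Y|}{N}.
$$

On the event $\rho>t$, the conditional probability that $\rho=t+1$ is exactly $|L_t\cap Y|/N$. Therefore

$$
\Phi_{\min(t,\rho)}+\mathbf 1[\rho\le t]-\min(t,\rho)\,H(Y)/N
$$

is a martingale starting at $0$. Since $\Phi_t\le H(Y)$, we get $\mathbb E\min(t,\rho)\le N(H(Y)+1)/H(Y)$. Letting $t\to\infty$ gives the first inequality.

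For a complementary pair, $(1+s_m)+(1+s_{\neg m})=k+2$. Each pair therefore contributes at least $4/(k+2)$ to $H(Y)$, which gives the second inequality. □

Lemma 2 is strong when $H$ is large. The next lemma is strong when $H$ is small.

**Lemma 3.** *For every $\tau>0$,*

$$
\mathbb ET\le N\tau\, e^{|M|\tau}\prod_{m:\,s_m>0}\big(1-e^{-s_m\tau}\big)^{-1}\le N\tau\exp\big(|M|\tau+H/\tau\big).
$$

*Proof.* Generate the selections by independent Poisson clocks of rate 1, one for each element of $G\sqcup M$. The mean meeting time in this continuous model is $\mathbb ET/N$.

Cut time into intervals of length $\tau$. Call an interval *successful* if no attribute is selected in it and, for every $m$ with $s_m>0$, some object lacking $m$ is selected in it. After a successful interval both intents equal $G'$. The intervals are independent. By Harris's inequality for the object clocks, each is successful with probability

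$$
p\ge e^{-|M|\tau}\prod_{m:\,s_m>0}(1-e^{-s_m\tau}).
$$

The first inequality follows from $\mathbb ET/N\le\tau/p$.

The inequality $y\le2\sinh(y/2)$ for $y\ge0$ gives $-\ln u\le(1-u)/\sqrt u$ for $0<u<1$. Hence $\ln u\cdot\ln(1-u)\le\sqrt{u(1-u)}\le1/2$. For $u=e^{-s\tau}$ with $s\ge1$ this yields

$$
-\ln(1-e^{-s\tau})\le\frac1{2s\tau}\le\frac1{(1+s)\tau},
$$

which proves the second inequality. □

**Example 1.** Suppose every literal of a dichotomized context is lacked by at least $s\ge2n\ln(4n)$ objects. Lemma 3 with $\tau=\ln(4n)/s$ gives $\mathbb ET\le2e(N/s)\ln(4n)$. If $s$ is a fixed fraction of $k$, the mean length is only $O(\ln(2n))$.

The last lemma supplies the contexts for Theorem 3. For $D\subseteq M$ and $i\in\{0,1\}$, let $e_i(D)$ be the number of objects lacking exactly $i$ attributes of $D$. In particular, $e_0(D)=|D'|$.

**Lemma 4.** *There is an integer $d\ge100$ such that, for all sufficiently large $\nu$, some context with $|G|=|M|=\nu$ and its transpose both have the following properties.*

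1. *Every object lacks exactly $d$ attributes.*
2. *For every $D\subseteq M$ with $\beta=d|D|/\nu\le4$,*

$$
|e_0(D)-\nu e^{-\beta}|\le\nu/100,\qquad |e_1(D)-\nu\beta e^{-\beta}|\le\nu/100 .
$$

*Proof.* Take independent uniform bijections $\pi_1,\dots,\pi_d:M\to G$. Declare that $g$ lacks $m$ if $g=\pi_i(m)$ for some $i$. With probability tending to $e^{-d(d-1)/2}>0$, no two bijections agree anywhere. In that case property 1 holds for the context and its transpose. Moreover, $e_i(D)$ then equals the number $\hat e_i(D)$ of objects lying in exactly $i$ of the sets $\pi_1(D),\dots,\pi_d(D)$.

By symmetry under inversion of the bijections, it suffices to show that the numbers $\hat e_i(D)$ satisfy property 2 with probability $1-o(1)$. We have

$$
\mathbb E\hat e_0(D)=\nu(1-\beta/d)^d,\qquad \mathbb E\hat e_1(D)=\nu\beta(1-\beta/d)^{d-1}.
$$

For large $d$ these are within $\nu/200$ of $\nu e^{-\beta}$ and $\nu\beta e^{-\beta}$, uniformly in $\beta\in[0,4]$.

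Reveal the at most $4\nu$ values $\pi_l(m)$, $m\in D$, one at a time. The completions corresponding to two possible values of the next entry are matched by a transposition of $G$. This replaces at most one element of one set $\pi_l(D)$, so it changes $\hat e_i(D)$ by at most 2. By the Azuma–Hoeffding inequality, a deviation of $\nu/200$ from the mean has probability at most $2\exp(-\nu/(32\cdot200^2))$.

There are at most $(ed/4)^{4\nu/d}$ sets $D$ to consider. Since $(4/d)\ln(ed/4)\to0$, the union bound completes the proof for a sufficiently large constant $d$. □

## 4. Main results

### 4.1. The upper bound for dichotomized contexts

**Theorem 1.** *For every dichotomized context with $k$ objects and $2n$ literals,*

$$
\mathbb ET\le (k+2n)\Big(1+\min\Big\{\frac{k+2}{4n},\ \frac{8n}{\ln^2(2n)}\Big\}\Big).
$$

*Proof.* The first term of the minimum comes from Lemma 2 with $Y=M$. For the second, put $z=\sqrt{2nH}$ and $\ell=\ln(2n)$.

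If $z\ge\ell/2$, then $1/H\le8n/\ell^2$, and Lemma 2 applies again.

If $z<\ell/2$, Lemma 3 with $\tau=z/(2n)$ gives

$$
\mathbb ET\le \frac{Nze^{2z}}{2n}\le \frac{N\ell}2\le \frac{4Ne^{\ell}}{\ell^2}=\frac{8Nn}{\ell^2},
$$

where we used $e^\ell\ge\ell^3/6$. □

The dependence on $k$ disappears if one is willing to change the selection rule.

**Corollary 1.** *Modify Algorithm 1 so that each step selects a uniform object or a uniform literal, with probability $1/2$ each. Then $\mathbb ET\le6n+2$ for every dichotomized context with $2n$ literals.*

*Proof.* This rule gives weight 1 to each literal and weight $2n/k$ to each object. The proof of Lemma 2 applies with $N$, $k$, $s_m$ replaced by $4n$, $2n$, $2ns_m/k$. It gives $\mathbb ET\le4n(1+(2n+2)/(4n))=6n+2$. □

The modification keeps the set of possible outputs but may change their probabilities. The rest of the paper concerns the original algorithm.

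### 4.2. Optimality of the bound

Let $W(k,n)$ be the maximum of $\mathbb ET$ over dichotomized contexts with $k$ objects and $2n$ literals.

**Theorem 2.** *There is an absolute constant $c>0$ such that for all $n\ge1$ and $k\ge25n$,*

$$
W(k,n)\ge c\,\min\Big\{\frac{k^2}{n},\ \frac{kn}{\ln^2(2n)}\Big\}.
$$

*If $n\to\infty$, $k/n\to\infty$ and $k=o(n^2/\ln^2n)$, then $W(k,n)=(1+o(1))\,k^2/(4n)$.*

*Proof.* First consider a context in which a single object $g_1$ has the attribute $m_1$. Until $g_1$ or some literal is selected, $g_1\in C_t\setminus A_t$. Thus $W(k,n)\ge N/(2n+1)$, which proves the first claim for bounded $n$.

From now on $n$ is large. All asymptotic notation refers to $n\to\infty$ and is uniform in $k\ge25n$. We build a context in which the upper intent follows the small set $L_t$, while the lower intent retains many negations of rare attributes.

**Step 1: the context.** Put

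$$
r=12\lceil\log_2n\rceil,\qquad a=\big\lfloor\min\{n/8,\ k^{3/5}\}\big\rfloor,\qquad j=\big\lfloor\tfrac12\log_2n\big\rfloor .
$$

Then $a\ge n^{3/5}$. The *colour* of $v\in\mathbb Z_r$ is its residue modulo 4. An element $v$ of a set $X\subseteq\mathbb Z_r$ is an *end* of $X$ if none of $v+1,v+2,v+3$ lies in $X$. Every nonempty $X$ with $|X|<r/3$ has an end, because the cyclic gaps between its elements sum to $r$.

The $n$ original attributes are of three kinds:

* $r$ *markers* $u_v$, one for each $v\in\mathbb Z_r$;
* $4a$ *filters*, $a$ of each colour;
* $n-r-4a\ge n/3$ *neutral* attributes.

The literals of markers and filters are called *special*. Let $Y$ be the set of special literals.

Let $Q=O(r^6)$ be the number of nonempty subsets of $\mathbb Z_r$ with at most 6 elements. For each such subset $X$, create $\mu=\lfloor a/(256Q)\rfloor$ objects of *type* $X$. Their total number $K=\mu Q$ satisfies $a/512\le K\le a/256$. The remaining $k-K\ge\mu$ objects have type $\emptyset$.

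The row of an object of type $X$ is filled as follows:

* it has the marker $u_v$ if and only if $v\in X$;
* it lacks every filter whose colour is the colour of some end of $X$;
* all its other entries are independent fair coin flips.

Finally, add the negations of all $n$ attributes.

**Step 2: two properties.** With probability $1-o(1)$ the context satisfies:

(P1) Every consistent set of at most $j+1$ literals, at most 4 of them special, is possessed by some object.

(P2) For every literal $m$ of a filter or neutral attribute, $|s_m-k/2|\le2k^{3/5}$.

To prove (P1), take such a set $B$. Put $P=\{v:u_v\in B\}$ and $R=\{v:\neg u_v\in B\}$. Let $J$ be the set of colours of the unnegated filters in $B$. Then $P\cap R=\emptyset$ and $|P|+|R|+|J|\le4$.

Suppose $v\in P$ has its colour in $J$. The elements $v+1,v+2,v+3$ carry the other three colours. At most $|R|+|J|-1\le2$ of them lie in $R$ or have colour in $J$, so we can choose one that does neither. Let $X$ consist of $P$ and the chosen elements.

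If any element was chosen, then $|P|\le3$, so in all cases $|X|\le6$. Also $X\cap R=\emptyset$, and no end of $X$ has colour in $J$. Every object of type $X$ therefore has all the marker literals of $B$. Each other literal of $B$ is either forced to hold for this object or decided by its own coin.

Consequently, the at least $\mu$ objects of type $X$ possess $B$ independently, each with probability at least $2^{-j-1}\ge1/(2\sqrt n)$. The probability that (P1) fails is at most

$$
(2n+1)^{j+1}\exp\big(-\mu/(2\sqrt n)\big)=o(1),
$$

since $\mu=\Omega(n^{3/5}/\ln^6n)$.

For (P2), apply the Azuma–Hoeffding inequality to the objects of type $\emptyset$ and use $K\le k^{3/5}$. The failure probability is at most $2n\exp(-2k^{1/5})=o(1)$.

Fix a context with both properties. It also satisfies:

(P3) Every consistent set $B$ of at most $j$ literals, at most 3 of them special, is an intent.

Indeed, for a literal $m\notin B$, property (P1) applied to $B\cup\{\neg m\}$ gives an object in $B'$ lacking $m$.

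**Step 3: harmonic sums.** Put

$$
\Lambda=\frac nk+\frac{\ln^2n}{n},\qquad\text{so that}\qquad \Lambda\ge\frac{2\ln n}{\sqrt k}.
$$

It follows that $k^{-3/5}\ln^2n=o(\Lambda)$, and hence

$$
r^2/a=O(\ln^2n/n)+o(\Lambda).
$$

We have $s_{u_v}\ge k-K$. By rotational symmetry of the types, $s_{\neg u_v}\ge K/r$. Together with (P2) this gives

$$
H\le(4+o(1))\frac nk+O\Big(\frac{\ln^2n}n\Big),\qquad H(Y)=O\Big(\frac{r^2}a+\frac ak\Big). \tag{3}
$$

In particular, $H=O(\Lambda)$, and $H\le1/5$ because $k\ge25n$. Since $|Y|=O(a)$ and $5^j/n\to\infty$, we obtain

$$
|Y|\,H(Y)^3=O\Big(\frac{r^6}{a^2}+k^{-3/5}\Big)=o(\Lambda),\qquad 2nH^j\le 2n\,5^{1-j}H=o(\Lambda). \tag{4}
$$

**Step 4: the concepts cannot meet before a bad step.** Let $U_t$ be the union of the types of the objects in $A_t$. Thus $\neg u_v\in B_t$ if and only if $v\notin U_t$, and $U_0=\emptyset$. The set $U_t$ obeys three rules.

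* Selecting an object of type $X$ replaces $U_t$ by $U_t\cup X$. This follows from the formula for the new intent.
* Selecting a literal cannot enlarge $U_t$, since it cannot enlarge the extent.
* If $v$ is an end of $U_t$, selecting any of the $a$ unnegated filters of its colour removes $v$ from $U_t$.

For the third rule, consider an object of $A_t$ whose type contains $v$. Its type is a subset of $U_t$, so $v$ is an end of that type. The object therefore lacks the filter and leaves the extent.

Call step $t$ *bad* if one of the following occurs:

(B1) $x_t$ is the negation of a member of $L_{t-1}$;

(B2) $x_t\in Y$ and $|L_{t-1}\cap Y|\ge3$;

(B3) $x_t$ is a literal and $|L_{t-1}|\ge j$;

(B4) $x_t$ is an object of nonempty type and $|U_{t-1}|\ge r/3-6$.

Let $\sigma$ be the first bad step. For $t<\sigma$, the set $L_t$ satisfies the assumptions of (P3), so it is an intent. Comparing the recursions for $D_t$ and $L_t$ gives $D_t=L_t$ by induction. Hence $D_t$ contains at most 3 special literals.

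On the other hand, $|U_t|<r/3$ for $t<\sigma$, so $B_t$ contains more than $2r/3>3$ special literals. Therefore $T\ge\sigma$.

**Step 5: bad steps are rare.** Use the same sequence $x_1,x_2,\dots$, but reset both concepts and the live set to their initial values immediately after every bad step. Mark the variables of this restarted process by a tilde. Its bad steps form a renewal process with gaps distributed as $\sigma$. At all times $\tilde L_t\subseteq L_t$ and $|\tilde U_t|<r/3$.

Put $V_t=2^{|\tilde U_t|}$. If $\tilde U_t\ne\emptyset$, it has an end, so the next step at least halves $V_t$ with probability at least $a/N$. With probability $K/N$ the step selects an object of nonempty type and multiplies $V_t$ by at most 64. Other selections and resets do not increase $V_t$.

Since $63K\le a/4$, the conditional mean of $V_{t+1}$ is at most $(1-a/(4N))V_t$ when $\tilde U_t\neq\emptyset$. When $\tilde U_t=\emptyset$, it is at most $1+a/(4N)$. Combining the cases,

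$$
\mathbb EV_{t+1}\le\Big(1-\frac a{4N}\Big)\mathbb EV_t+\frac a{2N}.
$$

By induction $\mathbb EV_t\le2$. Markov's inequality now gives $\mathbb P[\,|\tilde U_t|\ge r/3-6\,]\le128n^{-4}$.

Use this estimate for (B4), and Lemma 1 for (B1)–(B3). Any given step of the restarted process is bad with probability at most

$$
\frac{H+|Y|H(Y)^3+2nH^j+128Kn^{-4}}N=\frac{H+o(\Lambda)}N,
$$

by (4) and $K\le n$. The bound does not depend on the step, so by the elementary renewal theorem it also bounds $1/\mathbb E\sigma$. With (3) we conclude that

$$
\mathbb ET\ge\mathbb E\sigma\ge\frac{N}{(4+o(1))\,n/k+O(\ln^2n/n)}.
$$

This proves the first claim. Under the assumptions of the second claim, the right-hand side is $(1+o(1))k^2/(4n)$, and Theorem 1 gives the matching upper bound. □

**Corollary 2.** *There is a constant $c_1$ such that inequality (1) fails for some dichotomized context whenever $n\ge c_1$ and $k\ge c_1n\ln n$.*

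*Proof.* The right-hand side of (1) is $O(k\ln n)$. Compare it with Theorem 2. □

The contexts constructed above satisfy the standing assumption $G'=\emptyset$ of [8], by (P3). For $k\le2^{n/7}$ they can also be chosen without repeated rows, since the probability that some two objects agree on all neutral attributes is at most $k^22^{-n/3}=o(1)$.

The faulty step in [8] is in the first displayed chain of inequalities in the proof of its Theorem 2. In the notation of that paper, the probability $\sum_{l\ge1}\mathbb P[H_l(s_j)]$ of first entering $V$ at $s_j$ is replaced, in an upper estimate, by $\mathbb P[X_1=s_j\mid X_0=s_0]$. The latter is only the first term of the sum.

### 4.3. Arbitrary contexts

Let $W^*(k,n)$ be the maximum of $\mathbb ET$ over all contexts with $k$ objects and $n$ attributes.

**Theorem 3.** *There are absolute constants $c>0$ and $\nu_0$ such that, whenever $\nu=\min(k,n)\ge\nu_0$,*

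$$
(k+n)\,2^{c\nu}\le W^*(k,n)\le(k+n)\,4^{\nu}.
$$

*Proof.* The first inequality of Lemma 3 with $\tau=\ln2$ gives $\mathbb ET\le(k+n)4^n$. Transposition gives $\mathbb ET\le(k+n)4^k$. This proves the upper bound.

For the lower bound it suffices to treat $k=n=\nu$. Indeed, we may pad a square context with objects having all attributes, or with attributes possessed by all objects. Selecting an added element changes neither concept. By Wald's identity, padding multiplies $\mathbb ET$ by $(k+n)/(2\nu)$, and the factor $2\nu$ is absorbed by decreasing $c$.

Take the context of Lemma 4 with $\nu\ge2d$. Each of its concepts $(C,D)$ satisfies

$$
|C|\ge\nu/20\quad\Longrightarrow\quad|D|\le4\nu/d<\nu/20. \tag{5}
$$

Otherwise $D$ would contain a subset of size $\lfloor4\nu/d\rfloor$. For this subset $3.5\le\beta\le4$, which would give $|C|\le(e^{-3.5}+0.01)\nu<\nu/20$.

Now suppose $\nu/20\le|C|\le\nu/10$, and put $\beta=d|D|/\nu\le4$. Since $e^{-2}-0.01>0.1$, Lemma 4 forces $\beta\ge2$. Therefore

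$$
e_1(D)\ge2\nu e^{-\beta}-\frac\nu{100}\ge2|C|-\frac{3\nu}{100}\ge|C|+\frac\nu{50}.
$$

Let $\Delta$ be the change of $|C|$ in one step. An object of $C$ leaves the extent for exactly $d$ selections, namely the attributes it lacks. An object lacking exactly one attribute $m$ of $D$ enters the extent for each of the $d$ selections of an object lacking $m$. Hence

$$
\mathbb E\Delta\ge\frac{d\,(e_1(D)-|C|)}{2\nu}\ge\frac d{100}.
$$

From any concept we have $-d\le\Delta\le d^2$. For the upper estimate, note that selecting an object removes at most $d$ attributes from the intent, and every entering object lacks one of them.

Put $\theta=1/(100d^3)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives

$$
\mathbb Ee^{-\theta\Delta}\le1-\frac{\theta d}{100}+\theta^2d^4=1\qquad\text{when }\ \nu/20\le|C|\le\nu/10. \tag{6}
$$

Let $Z_t=e^{-\theta|C_t|}$, stopped at the first time when $|C_t|<\nu/20$. Put $\eta=e^{-\theta(\nu/10-d)}$. Then $Z_0\le\eta$, and a step from an extent larger than $\nu/10$ leads to a value at most $\eta$. Together with (6) this gives $\mathbb EZ_{t+1}\le\mathbb EZ_t+\eta$, so $\mathbb EZ_t\le(t+1)\eta$. By Markov's inequality,

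$$
\mathbb P\Big[\min_{i\le t}|C_i|<\nu/20\Big]\le(t+1)\eta\, e^{\theta\nu/20}\le2(t+1)e^{-\theta\nu/20}.
$$

By transposition, the same estimate holds for the lower intents $B_i$. In view of (5), with probability at least $1-4(t+1)e^{-\theta\nu/20}$ we have

$$
|D_i|<\nu/20\le|B_i|\qquad\text{for all }i\le t. \tag{7}
$$

On this event $T\ge t+1$. Taking $t+1=\lfloor e^{\theta\nu/20}/16\rfloor$ makes its probability at least $3/4$. Thus $\mathbb ET\ge\frac34\lfloor e^{\theta\nu/20}/16\rfloor$. □

Estimate (7) also shows that the laws of the two walks remain at total variation distance at least $3/4$ for exponentially many steps. On these contexts the underlying single walk therefore has exponential mixing time, and no other coupling of the same walks meets in polynomial mean time.

## 5. Conclusion

For dichotomized contexts with $k\ge25n$, the worst-case mean length of a trajectory of Algorithm 1 has order $\min\{k^2/n,\ kn/\ln^2(2n)\}$. It grows quadratically in the number of objects up to $k\approx n^2/\ln^2n$, and linearly afterwards. One complementary pair of attributes keeps the mean length polynomial, while for unrestricted contexts it can be exponential in the smaller dimension of the context.

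We have not determined the exact order for $2n\le k<25n$, the leading constant in the linear regime, or the base of the exponential in Theorem 3.

## References

[1] S. O. Kuznetsov, Machine learning on the basis of formal concept analysis, Automation and Remote Control 62 (2001) 1543–1564.

[2] B. Ganter, R. Wille, Formal Concept Analysis: Mathematical Foundations, Springer, 1999.

[3] D. V. Vinogradov, VKF-method of hypotheses generation, in: AIST 2014, Communications in Computer and Information Science 436, 2014, pp. 237–248.

[4] J. G. Propp, D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, Random Structures and Algorithms 9 (1996) 223–252.

[5] M. Boley, T. Gärtner, H. Grosskreutz, Formal concept sampling for counting and threshold-free local pattern mining, in: SIAM International Conference on Data Mining, 2010, pp. 177–188.

[6] D. V. Vinogradov, Algebraic machine learning: Emphasis on efficiency, Automation and Remote Control 83 (2022) 831–846.

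[7] D. V. Vinogradov, Markov chains, law of total probability, and recurrence relations, Autom. Doc. Math. Linguist. 57 (2023) 68–72.

[8] D. V. Vinogradov, Full polynomial probabilistic FCA-based knowledge extraction, in: FCA4AI 2023, CEUR Workshop Proceedings 3489, 2023, pp. 35–46.

[9] D. V. Vinogradov, On computational efficiency of knowledge extraction by probabilistic algorithms, Artificial Intelligence and Decision Making, no. 4 (2023) 29–37.

[10] S.-Y. R. Li, A martingale approach to the study of occurrence of sequence patterns in repeated experiments, Annals of Probability 8 (1980) 1171–1176.

[11] A. L. Toom, Stable and attractive trajectories in multicomponent systems, in: Multicomponent Random Systems, Dekker, 1980, pp. 549–575.

[12] M. Dyer, A. Frieze, M. Jerrum, On counting independent sets in sparse graphs, SIAM Journal on Computing 31 (2002) 1527–1541.

[13] E. Mossel, D. Weitz, N. Wormald, On the hardness of sampling independent sets beyond the tree threshold, Probability Theory and Related Fields 143 (2009) 401–439.

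[14] B. Hajek, Hitting-time and occupation-time bounds implied by drift analysis with applications, Advances in Applied Probability 14 (1982) 502–525.

[15] T. E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[16] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[17] P. Erdős, I. Kaplansky, The asymptotic number of Latin rectangles, American Journal of Mathematics 68 (1946) 230–236.
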